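# A Short Convergence Proof for Hu's Method in Semi-Infinite Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the global convergence of Hu's method for semi-infinite linear programming. The program is assumed to be feasible, to have bounded coefficients, and to admit a global error bound. The step lengths are square summable but not summable, and their products with the subproblem tolerances are summable. We show that each iteration obeys the basic inequality of the subgradient method for a penalty function, whatever the penalty parameter. It follows that the distance to the feasible region tends to zero, the objective values tend to the optimal value, and the iterates converge to an optimal solution if one exists. For the last conclusion, a uniform Slater condition can replace the error bound.

**Key words:** Semi-infinite linear programming, exact penalty, subgradient method, convergence.

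## 1. Introduction

We consider the semi-infinite linear program

$$
\text{(SIP)}\qquad \text{maximize } c^Tx \quad\text{subject to}\quad a(u)^Tx-b(u)\le 0\ \text{ for all } u\in U,
$$

where $x\in R^n$ and $U$ is an arbitrary nonempty index set. Throughout, $c$ has unit length, every $a(u)$ is nonzero, the functions $a$ and $b$ are bounded on $U$, and the constraints are consistent.

Hu (1996) proposed a method for (SIP) that alternates a step along $c$ with a projection onto one nearly most violated constraint. Under a global error bound and conditions on the step lengths and tolerances, Hu proved that the iterates converge to an optimal solution whenever there is one, even if the feasible region is unbounded. That proof derives a contraction estimate for the distance to the feasible region and unrolls it with a bound on ratios of step lengths. It then treats bounded and unbounded regions in turn.

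The closest later work concerns random feasibility steps for general convex programs (see, e.g., Nedić (2011), Wang and Bertsekas (2016), and Nedić and Necoara (2019)). Those analyses can be adapted to Hu's method and would shorten the original proof. They follow two coupled quantities, an optimality gap and the squared distance to the feasible region, and use the error bound to absorb the cross term between them.

In this paper we prove convergence by following one quantity, the gap in a penalty function. Our one-step estimate (Lemma 1) involves neither the error bound nor the distance to the feasible region. The error bound serves afterwards to make the penalty exact. Convergence to an optimal solution then needs no separate feasibility analysis, no ratio bound, and no case distinctions. Section 3 proves Hu's three theorems in this way. Section 4, which is not needed for them, gives two refinements.

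The tools are classical. The projection estimate, and the fact that the projection step is the best step length for it, are in Polyak (1969). Exact penalties go back to Zangwill (1967) and others, and Bertsekas (2011) related them to constraint projections in incremental methods. Lemma 2 is a deterministic case of the lemma of Robbins and Siegmund (1971), and its use in Theorem 1 is the standard argument for subgradient methods (see, e.g., Correa and Lemaréchal (1993)). Our contribution is the reduction of Hu's method to that argument. All proofs are included.

## 2. Preliminaries

We write $S$ for the feasible region, $v^*\in(-\infty,\infty]$ for the optimal value, and $S^*$ for the possibly empty set of optimal solutions. The norm is Euclidean. Since $S$ is nonempty, closed, and convex, each $x$ has a unique nearest point $p(x)$ in $S$. Put $t^+=\max\{t,0\}$ and

$$
d(x)=\|x-p(x)\|,\qquad r(x)=\sup_{u\in U}\,(a(u)^Tx-b(u))^+,\qquad M=\sup_{u\in U}\|a(u)\|.
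$$

Then $0<M<\infty$. The function $r$ is finite, is Lipschitz continuous with constant $M$, and vanishes exactly on $S$. The first condition is Hu's global error bound.

CONDITION A. There is a constant $\tau>0$ with $d(x)\le\tau r(x)$ for all $x\in R^n$.

The second condition concerns the step lengths $\lambda_k>0$ and the tolerances $\epsilon_k\ge0$.

CONDITION B.

(B1) $\sum_k\lambda_k=\infty$;

(B2) $\sum_k\lambda_k^2<\infty$;

(B3) $\sum_k\lambda_k\epsilon_k<\infty$.

Hu assumes (B1), (B2), $\epsilon_k/\lambda_k\to0$, and $\lambda_i/\lambda_j\le j-i+1$ for $j\ge i$. The second and third of these imply our (B3), and the fourth will not be used.

The idea of the proof is to measure progress by the penalty function

$$
F(x)=c^Tx-\rho\, r(x),\qquad \rho\ge0 .
$$

The method does not depend on $\rho$, so we may choose $\rho$ to suit the analysis.

FACT 1. If Condition A holds and $\rho=2\tau$, then $F(x)+d(x)\le c^Tp(x)\le v^*$ for all $x$.

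Indeed, $c^Tx\le c^Tp(x)+d(x)$ and $\rho\,r(x)\ge 2d(x)$.

## 3. The Method

THE METHOD.

*Step 0.* Choose any $x^1\in R^n$ and set $k:=1$.

*Step 1.* Set $z^k:=x^k+\lambda_kc$ and choose $u^k\in U$ with

$$
a(u^k)^Tz^k-b(u^k)\ \ge\ \sup_{u\in U}\,\{a(u)^Tz^k-b(u)\}-\epsilon_k .
$$

*Step 2.* Set

$$
h_k:=(a(u^k)^Tz^k-b(u^k))^+,\qquad x^{k+1}:=z^k-h_k\,\frac{a(u^k)}{\|a(u^k)\|^2}.
$$

Increase $k$ by one and return to Step 1. □

Hu's formulation has one more step, which sometimes solves the subproblem again with a smaller tolerance. The resulting index still meets the requirement of Step 1 with the original $\epsilon_k$. Hence every sequence generated by Hu's formulation is also generated by the method above. From now on, $\{x^k\}$ is any sequence generated by the method.

FACT 2. For all $k$, we have $h_k\ge r(x^k)-M\lambda_k-\epsilon_k$.

Indeed, Step 1 gives $r(z^k)\le h_k+\epsilon_k$, and $r(x^k)\le r(z^k)+M\lambda_k$.

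The first lemma is the usual estimate for an approximate subgradient step on a function with Lipschitz constant $1+\rho M$. It holds for $F$ even though the method takes no such step.

LEMMA 1. *Let $\rho\ge0$ and $\delta_k=(1+\rho M)^2\lambda_k^2+2\rho\lambda_k\epsilon_k$. For all $k$ and all $y\in S$,*

$$
\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\lambda_k\,(c^Ty-F(x^k))+\delta_k. \tag{1}
$$

*Proof.* Since $y$ is feasible, $h_k\,a(u^k)^T(z^k-y)\ge h_k(a(u^k)^Tz^k-b(u^k))=h_k^2$. Expanding the squares in Steps 2 and 1, we obtain

$$
\begin{aligned}
\|x^{k+1}-y\|^2&\le\|z^k-y\|^2-h_k^2/\|a(u^k)\|^2\\
&\le\|x^k-y\|^2-2\lambda_kc^T(y-x^k)+\lambda_k^2-h_k^2/M^2 .
\end{aligned}
$$

By $(h_k/M-\rho M\lambda_k)^2\ge0$ and Fact 2,

$$
h_k^2/M^2\ \ge\ 2\rho\lambda_k\,(r(x^k)-M\lambda_k-\epsilon_k)-\rho^2M^2\lambda_k^2 .
$$

Substituting this bound gives (1). □

LEMMA 2. *Assume Condition B, and let $\delta_k$ be as in Lemma 1. Suppose that, for all large $k$, the numbers $A_k$ and $g_k$ are nonnegative and $A_{k+1}\le A_k-2\lambda_kg_k+\delta_k$. Then $\{A_k\}$ converges and $\liminf_k g_k=0$.*

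*Proof.* By (B2) and (B3), $\sum_k\delta_k<\infty$. For large $k$, the nonnegative quantity $A_k+\sum_{j\ge k}\delta_j$ decreases by at least $2\lambda_kg_k$ at step $k$. Hence $\{A_k\}$ converges and $\sum_k\lambda_kg_k<\infty$. Now (B1) forces $\liminf_k g_k=0$. □

We can now prove the main theorem. It contains Theorems 1 and 3 of Hu (1996), since $S^*$ is nonempty when $S$ is bounded.

THEOREM 1. *If Conditions A and B hold and $S^*\ne\emptyset$, then $\{x^k\}$ converges to a point of $S^*$.*

*Proof.* Take $\rho=2\tau$ and put $g_k=v^*-F(x^k)$, which is nonnegative by Fact 1. By Lemmas 1 and 2, $\|x^k-y\|$ converges for every $y\in S^*$, and $\liminf_k g_k=0$. Thus $\{x^k\}$ is bounded, and it has an accumulation point $x^*$ with $F(x^*)=v^*$. Fact 1 gives $d(x^*)=0$, so $x^*\in S$ and $c^Tx^*=F(x^*)=v^*$. Therefore $x^*\in S^*$, and $\|x^k-x^*\|$ converges. Its limit is zero because $x^*$ is an accumulation point. □

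The same two lemmas cover an infinite or unattained optimal value. The next statement contains Theorem 2 of Hu (1996).

THEOREM 2. *If Conditions A and B hold, then $\lim_k d(x^k)=0$ and $\limsup_k c^Tx^k=v^*$.*

*Proof.* Take $\rho=2\tau$. By (1) with $y=p(x^k)$ and Fact 1,

$$
d(x^{k+1})^2\le\|x^{k+1}-p(x^k)\|^2\le d(x^k)^2-2\lambda_kd(x^k)+\delta_k .
$$

By Lemma 2, $d(x^k)$ converges and has lower limit zero, so $d(x^k)\to0$. Since $c^Tx^k\le v^*+d(x^k)$, we get $\limsup_k c^Tx^k\le v^*$.

If this inequality were strict, some $y\in S$ would have $c^Ty>\limsup_k c^Tx^k$. Then $g_k=c^Ty-F(x^k)\ge c^Ty-c^Tx^k$ would have a positive lower limit, contrary to Lemmas 1 and 2. □

This completes the proof of Hu's convergence results.

## 4. Two Refinements

First, the upper limit in Theorem 2 is a limit. We use the distance to a level set, a familiar device in the analysis of subgradient methods.

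THEOREM 3. *If Conditions A and B hold, then $\lim_k c^Tx^k=v^*$.*

*Proof.* Take $\rho=2\tau$ and fix a real number $t<v^*$. The set $T=\{y\in S:c^Ty\ge t\}$ is nonempty, closed, and convex. Let $y^k$ be its nearest point to $x^k$, and put $A_k=\|x^k-y^k\|^2$.

If $p(x^k)\in T$, then $y^k=p(x^k)$. Otherwise $c^Ty^k\ge t>c^Tp(x^k)$. In both cases, Fact 1 gives $c^Ty^k-F(x^k)\ge0$. Since $A_{k+1}\le\|x^{k+1}-y^k\|^2$, inequality (1) with $y=y^k$ and Lemma 2 show that $\{A_k\}$ converges.

By Theorem 2, $\limsup_k c^Tp(x^k)=v^*>t$. So $p(x^k)\in T$ for infinitely many $k$, and for these $k$ we have $A_k=d(x^k)^2$. Hence $A_k\to0$, which gives $\liminf_k c^Tx^k\ge t$. Letting $t$ increase to $v^*$ and using Theorem 2 completes the proof. □

Second, Lemma 1 does not use Condition A, so any hypothesis that makes the penalty exact suffices for Theorem 1.

THEOREM 4. *Suppose that Condition B holds, $S^*\ne\emptyset$, and there is a constant $\sigma\ge0$ with*

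$$
c^Tx\le v^*+\sigma r(x)\quad\text{for all }x\in R^n. \tag{2}
$$

*Then $\{x^k\}$ converges to a point of $S^*$. Such a $\sigma$ exists if some $x^0\in R^n$ and $\beta>0$ satisfy the uniform Slater condition $a(u)^Tx^0-b(u)\le-\beta$ for all $u\in U$.*

*Proof.* Take $\rho=\sigma+1$. Then $F(x)+r(x)\le v^*$ for all $x$. The proof of Theorem 1 applies with this inequality in place of Fact 1 and with $r$ in place of $d$.

Under the Slater condition, the point $(\beta x+r(x)x^0)/(\beta+r(x))$ is feasible for every $x$. Its objective value is at most $v^*$, which is (2) with $\sigma=(v^*-c^Tx^0)/\beta$. □

When $S^*\neq\emptyset$, Condition A implies (2) with $\sigma=\tau$. The converse fails, because a Slater point need not give a global error bound on an unbounded region (see Lewis and Pang (1998)).

For example, let $e=(1,0)^T$, and let $U$ be the unit circle in $R^2$ with $e$ removed. Put $a(u)=u-e$, $b(u)=1$, and $c=-e$. Then

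$$
r(x)=(\|x\|-x_1-1)^+,\qquad S=\{x:x_2^2\le1+2x_1\}.
$$

The point $(-1/2,0)^T$ is optimal, and the Slater condition holds with $x^0=0$ and $\beta=1$, so Theorem 4 applies. At $x=(t^2,2t)^T$ we have $r(x)\le1$. If $d(x)\le D<2t$, then $(2t-D)^2\le1+2(t^2+D)$, which is false for fixed $D$ and large $t$. Thus $d(x)\to\infty$ as $t\to\infty$, and Condition A fails.
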